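# Freezing model selection to simplify the analysis of adaptive multi-fidelity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity Monte Carlo estimators rely on cross-model statistics that must be paid for from the same budget as the estimator itself. The AETC-OPT algorithm of Dixon, Gorodetsky, Jakeman, Narayan, and Xu (2025) divides this budget adaptively. Their main theorem states that, almost surely as the budget grows, it selects the oracle subset of models and takes asymptotically the oracle number of exploration samples. This paper gives a short, self-contained proof. We first run the algorithm with its model choice frozen at the oracle subset, which leaves a stopping rule of Chow–Robbins type. One comparison of losses then shows that the actual algorithm follows the same path. The proof uses no concentration inequalities and needs only square-integrable outputs and integrable costs.

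**Key words.** multi-fidelity, Monte Carlo, explore-then-commit, sequential estimation, model selection

**AMS subject classifications.** 62L12, 62J05, 65C05

## 1. Introduction

Computing the mean output of an expensive simulation by Monte Carlo sampling often takes more evaluations than one can afford. Multi-fidelity estimators [5, 8, 10] lower the cost by moving most evaluations to cheaper, correlated models. Among them, the multilevel best linear unbiased estimators (MLBLUEs) of [10] have the least variance in the linear unbiased class. Their construction requires the covariances of the models, which are usually learned from pilot samples.

Reference [14] treated the size of the pilot study as an exploration-exploitation problem and introduced the adaptive explore-then-commit (AETC) algorithm. Versions for distribution estimation followed in [15, 6]. Reference [4] combined AETC with MLBLUEs to obtain AETC-OPT and proved that its decisions asymptotically match those of an oracle [4, Theorem 4.8]. The proof is adapted from [15] and is the closest predecessor of ours. Later work on pilot studies, such as [2, 12], concerns small samples, and we know of no other proof of this theorem.

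The theorem needs more than consistency of the estimated statistics. Samples cannot be returned, so the algorithm scores each subset by the best loss that is *still attainable*. If exploration overshoots, a different subset can become preferable, even with exact statistics. Correct selection thus depends on the sample count, while the sample count depends on the earlier selections. The proof in [4] controls the two together, one iteration at a time.

We separate them by means of a *frozen run*, which always selects the oracle subset and ignores the budget check. Its final count $N$ is asymptotically optimal by the two-sided bound of Chow and Robbins [1]. The key observation is that $N$ is still attainable at every stage of this run. The loss at $N$ therefore bounds the score of the oracle subset throughout, and this forces the actual algorithm to make the same moves. Solving an oracle-restricted problem and then checking that the unrestricted procedure agrees is a familiar device in variable selection; see, e.g., [13]. Table 1 compares the two proofs.

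| Task | Proof in [4] | This work |
|---|---|---|
| Divergence of the sample count | One bound for each way of terminating | Stopping condition of the frozen run |
| Subset selection and optimal count | Uniform convergence on a window, an entry time, and a joint induction over two update cases | Inequalities (B.1) and (B.2) |
| Exhaustion of the budget | Separate argument by contradiction | Immediate from the limit of $N/B$ |
| Value of the exploitation constant | Moment bounds, Borel–Cantelli, Hanson–Wright, and truncation | Strong law and Fatou's lemma |
| Continuity of the MLBLUE variance | Assumed | Proved |

*Table 1: The ingredients of the two proofs.*

Section 2 describes MLBLUEs, the oracle decisions, and the algorithm. Section 3 states the properties of the estimators (Section 3.1) and the main theorem (Section 3.2). The proofs are in the Appendices and use no result of [4].

## 2. Background

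Let $Q_0$ be the high-fidelity output and let $Q_i$, $i\in[n]=\{1,\dots,n\}$, be the low-fidelity outputs. Model $i$ has a random cost $C_i>0$ with mean $c_i$. Write $\mathbf c=(c_i)$, $c_T=\sum_{i\in T}c_i$, and $c_{\mathsf r}=\sum_{i=0}^n c_i$. For $T\subseteq[n]$, the vector $Q_T=(Q_i)_{i\in T}$ has mean $\mu_T$ and covariance $\Sigma_T$. The total budget is $B$. In variances and losses, a fraction with zero numerator is read as zero.

### 2.1. MLBLUEs

Fix $S\subseteq[n]$ and $b\in\mathbb R^S$. For nonempty $T\subseteq S$, let $R_T:\mathbb R^S\to\mathbb R^T$ be the coordinate restriction. Let $\overline W_T$ be the average of $m_T$ samples of $Q_T$, all samples being independent. The linear unbiased estimators of $b^\top\mu_S$ based on these averages are the sums $\sum_T u_T^\top\overline W_T$ with $\sum_T R_T^\top u_T=b$. Such a sum has variance

$$
\sum_T \frac{u_T^\top\Sigma_Tu_T}{m_T}. \tag{2.1}
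$$

The MLBLUE [10] minimizes (2.1) over $u$, which gives the Gauss–Markov value $b^\top(\sum_T m_TR_T^\top\Sigma_T^{-1}R_T)^{-1}b$.

Let $\Gamma_S(b,\Sigma_S,\mathbf c)$ be the minimum of (2.1) over both $u$ and the real allocations $m\ge0$ with $\sum_Tc_Tm_T\le1$. Set $\Gamma_\emptyset=0$. With an exploitation budget $B_{\mathsf t}$ in place of $1$, the minimum is $\Gamma_S/B_{\mathsf t}$. By the Cauchy–Schwarz inequality, the best allocation for a given $u$ is $m_T\propto(u_T^\top\Sigma_Tu_T/c_T)^{1/2}$. Hence

$$
\sqrt{\Gamma_S(b,\Sigma_S,\mathbf c)}=\min\Big\{\sum_T\sqrt{c_T\,u_T^\top\Sigma_Tu_T}\ :\ \sum_TR_T^\top u_T=b\Big\}. \tag{2.2}
$$

This calculation is standard; see [11], and [9] for its counterpart in optimal design.

### 2.2. Oracle Decisions

Put $v=\operatorname{Var}[Q_0]$ and $r_S=\operatorname{Cov}[Q_S,Q_0]$. The regression coefficients of $Q_0$ on $Q_S$, the residual variance, and the exploitation constant are

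$$
b_S=\Sigma_S^{-1}r_S,\qquad k(S)=v-b_S^\top\Sigma_Sb_S,\qquad \gamma(S)=\Gamma_S(b_S,\Sigma_S,\mathbf c). \tag{2.3}
$$

Reference [4] introduces $\gamma(S)$ as a limit of rescaled conditional variances. Lemma 3.5 shows that the two definitions agree.

The loss assigned to taking $z$ joint samples of all models and then exploiting $S$ is

$$
\mathcal L_S(z)=\frac{k(S)}{z}+\frac{\gamma(S)}{B-c_{\mathsf r}z},\qquad 0<z<B/c_{\mathsf r}.
$$

This convex function has infimum $\lambda(S)/B$. When $k(S),\gamma(S)>0$, the infimum is attained at $q_S^*=B\theta(S)$. Here

$$
\lambda(S)=\Big(\sqrt{c_{\mathsf r}k(S)}+\sqrt{\gamma(S)}\Big)^2,\qquad
\theta(S)=\Big(c_{\mathsf r}+\sqrt{c_{\mathsf r}\gamma(S)/k(S)}\Big)^{-1}. \tag{2.4}
$$

The oracle selects $S^*=\arg\min_S\lambda(S)$ and takes $q^*_{S^*}$ exploration samples. Throughout, $S$ may range over all subsets of $[n]$ or over any fixed family of them.

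### 2.3. Algorithm

As in [4], all budgets use the same i.i.d. sequence of joint samples of outputs and costs. From the first $q\ge n+2$ samples, form the empirical versions $\widehat v,\widehat r_S,\widehat\Sigma_S,\widehat{\mathbf c}$, with divisor $q$. Let $\bar c_q$ be the average cost of these joint samples, so that their total cost is $q\bar c_q$. Least squares gives

$$
\widehat b_S=\widehat\Sigma_S^{-1}\widehat r_S,\qquad
\widehat\sigma_S^2=\frac{q}{q-|S|-1}\big(\widehat v-\widehat b_S^\top\widehat\Sigma_S\widehat b_S\big)\ge0. \tag{2.5}
$$

With regularization parameters $\alpha_q>0$, set

$$
\widehat k_q(S)=\widehat\sigma_S^2+\alpha_q,\qquad
\widehat\gamma_q(S)=\Gamma_S(\widehat b_S,\widehat\Sigma_S,\widehat{\mathbf c}). \tag{2.6}
$$

If $\Sigma_S$ is known, it may replace $\widehat\Sigma_S$ in (2.6). Reference [4] assumes that $\widehat\Sigma_S$ is invertible. When it is not, we set $\widehat\sigma_S^2=\widehat\gamma_q(S)=0$.

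Substituting $\bar c_q,\widehat k_q,\widehat\gamma_q$ for $c_{\mathsf r},k,\gamma$ defines $\widehat{\mathcal L}_S(z;q)$, $\widehat\lambda_q(S)$, and $\widehat\theta_q(S)$. The last two are positive and do not depend on $B$. When $q\bar c_q<B$, the score of $S$ is

$$
\mathcal R_S:=\widehat{\mathcal L}_S\big(\max\{q,B\widehat\theta_q(S)\};q\big)
=\inf_{q\le z<B/\bar c_q}\widehat{\mathcal L}_S(z;q)\ \ge\ \frac{\widehat\lambda_q(S)}{B}, \tag{2.7}
$$

where the equality follows from convexity.

**Algorithm 2.1** (Exploration phase of AETC-OPT [4, Algorithm 3.1]). Start with $q=n+2$ samples.

1. Select a subset $\widehat S$ that minimizes $\mathcal R_S$, and set the target $t=B\widehat\theta_q(\widehat S)$.
2. If $t\le q$, stop.
3. Set $q^+=2q$ if $t>2q$, and $q^+=\lceil(q+t)/2\rceil$ otherwise.
4. If the budget does not cover the first $q^+$ samples, stop. Otherwise set $q\leftarrow q^+$ and return to line 1.

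Let $q(B)$ and $S(B)$ be the final values of $q$ and $\widehat S$. The rest of the budget is spent on an MLBLUE for $S(B)$. Since line 3 is reached only when $t>q$, every update satisfies

$$
q<q^+\le2q,\qquad q^+<t+1. \tag{2.8}
$$

## 3. Theoretical Analysis

We first record the properties of the estimators and then state the main theorem. Two assumptions are used.

**Assumption 3.1.** For $0\le i\le n$, $\mathbb E[Q_i^2]<\infty$ and $\mathbb E[C_i]<\infty$. The matrix $\Sigma_{[n]}$ is invertible.

**Assumption 3.2.** The minimizer $S^*$ is unique, and $k(S^*),\gamma(S^*)>0$.

Both hold in the setting of [4, Theorem 4.8]. There the costs are bounded, the low-fidelity outputs have third moments, and $Q_0$ is an affine function of $Q_S$ plus conditionally centered sub-Gaussian noise. The coefficients and noise variance of that linear model are the $b_S$ and $k(S)$ of (2.3). Invertibility, positivity, and uniqueness are built into the definitions of the MLBLUE, $q_S^*$, and $S^*$ in [4, (2.3), (3.1), (3.4), (3.6)].

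### 3.1. Properties of the Estimators

The following lemmas hold under Assumption 3.1 and are proved in Appendix A. The first shows that the continuity hypothesis [4, Assumption 4.4] is automatic.

**Lemma 3.3** (Continuity of $\Gamma_S$). *At $x=(b_S,\Sigma_S,\mathbf c)$, we have $\Gamma_S(x')-\Gamma_S(x)=O(\|x'-x\|)$ as $x'\to x$.*

**Lemma 3.4** (Consistency). *If $\alpha_q\to0$, then a.s. $\bar c_q\to c_{\mathsf r}$, $\widehat k_q(S)\to k(S)$, and $\widehat\gamma_q(S)\to\gamma(S)$ for every $S$.*

The last lemma serves only to identify (2.3) with the definition of $\gamma(S)$ in [4, (3.1)], in which costs are set equal to their means. Let $Z_q$ denote the low-fidelity outputs in the first $q$ samples. Let $\widehat\mu_S$ be the MLBLUE built from fresh samples, with the real or integer allocation that is optimal for $\widehat b_S$ under budget $B_{\mathsf t}$. It may be computed with either $\Sigma_S$ or $\widehat\Sigma_S$.

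**Lemma 3.5** (Identification of $\gamma(S)$). *Let $V=B_{\mathsf t}\operatorname{Var}[\widehat b_S^\top\widehat\mu_S\mid\widehat b_S,Z_q]$. Then $\mathbb E[V\mid Z_q]\to\gamma(S)$ a.s. as $\min\{q,B_{\mathsf t}\}\to\infty$.*

### 3.2. Algorithmic Analysis

The main result is [4, Theorem 4.8], stated under the weaker hypotheses above.

**Theorem 3.6.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\alpha_q\to0$. Then, almost surely,*

$$
\lim_{B\to\infty}\frac{q(B)}{q^*_{S^*}}=1,\qquad\text{and}\qquad S(B)=S^*\ \text{ for all sufficiently large }B.
$$

The proof identifies $q(B)$ exactly with the final count of the frozen run, so it also yields a rate.

**Corollary 3.7.** *Suppose in addition that $\mathbb E[Q_i^4]$ and $\mathbb E[C_i^2]$ are finite for $0\le i\le n$, and that $\alpha_q=O(q^{-1/2})$. Then a.s. $q(B)=q^*_{S^*}+O(\sqrt{B\log\log B})$.*

Both results are proved in Appendix B.

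## 4. Conclusion

For large budgets, AETC-OPT visits the same sample counts as a stopping rule that is told the best subset in advance. Its asymptotic optimality therefore reduces to a classical bound from sequential estimation. The argument uses the exploitation method only through Lemma 3.4, so it applies to any method whose constant $\gamma(S)$ has a nonnegative, strongly consistent estimator. The other results of [4], which relate $\mathcal L_S$ to the mean-squared error and compare the final estimator with control variates and MLBLUEs, are separate statements and are not treated here.

## Appendix A. Proofs in Section 3.1

We work with (2.1) and (2.2). These formulas also cover allocations that omit a model, for which the Gauss–Markov formula requires a pseudoinverse [3].

### A.1. Proof of Lemma 3.3

The right side of (2.2) is a quotient norm of $b$, so it is Lipschitz in $b$. Since each $c_T\Sigma_T$ is positive definite, a perturbation of $(\Sigma_S,\mathbf c)$ of size $\delta$ multiplies every summand by $1+O(\delta)$, uniformly in $u$. It therefore multiplies the minimum by $1+O(\delta)$, uniformly in $b$. ∎

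### A.2. Proof of Lemma 3.4

By the strong law of large numbers, $\widehat v,\widehat r_S,\widehat\Sigma_S,\widehat{\mathbf c}$ converge a.s. to $v,r_S,\Sigma_S,\mathbf c$. Since $\Sigma_S$ is invertible, the claims follow from (2.5), (2.6), and Lemma 3.3. ∎

### A.3. Proof of Lemma 3.5

Let $X_q=\Gamma_S(\widehat b_S,\widehat\Sigma_S,\mathbf c)$, with $X_q=0$ if $\widehat\Sigma_S$ is singular. As in A.2, $X_q\to\gamma(S)$ a.s. Using only the group $T=S$ in (2.2), and then (2.5), gives

$$
0\le X_q\le c_S\widehat v\le D_q:=\frac{c_S}{q}\sum_{\ell\le q}Q_{0,\ell}^2 .
$$

Let $\mathcal G=\sigma(Z_q:q\ge1)$. Both $D_q$ and $\mathbb E[D_q\mid\mathcal G]$ are averages of i.i.d. integrable variables, so both tend a.s. to $c_S\mathbb E[Q_0^2]$. The conditional Fatou lemma, applied to $X_q$ and to $D_q-X_q$, now gives $\mathbb E[X_q\mid\mathcal G]\to\gamma(S)$ a.s. By independence of the samples, $\mathbb E[X_q\mid\mathcal G]=\mathbb E[X_q\mid Z_q]$.

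It remains to compare $V$ with $X_q$. For large $q$, there are $Z_q$-measurable numbers $\rho_q\to1$ with $\rho_q^{-1}\Sigma_S\preceq\widehat\Sigma_S\preceq\rho_q\Sigma_S$. Exchanging the two covariances changes (2.1), and hence its minimum, by a factor of at most $\rho_q$. Rounding an allocation up does not increase (2.1) and costs at most $\kappa=\sum_{T\subseteq S}c_T$. Thus, for each version of $\widehat\mu_S$ and for $B_{\mathsf t}>\kappa$,

$$
\rho_q^{-1}X_q\le V\le\rho_q\frac{B_{\mathsf t}}{B_{\mathsf t}-\kappa}X_q .
$$

Taking expectations given $Z_q$ completes the proof. ∎

## Appendix B. Proofs in Section 3.2

### B.1. Proof of Theorem 3.6

Fix a realization on which the limits in Lemma 3.4 hold. Write $\theta_q=\widehat\theta_q(S^*)$ and $\theta=\theta(S^*)$. By (2.4) and Assumption 3.2, $\theta_q\to\theta\in(0,1/c_{\mathsf r})$, and $\widehat\lambda_q(S)\to\lambda(S)$ for every $S$.

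**Step 1: The frozen run.** Run Algorithm 2.1 on the same samples, with $\widehat S$ always equal to $S^*$ and without the budget check in line 4.

The positive sequence $(\theta_q)$ has a positive limit, so it is bounded above and away from zero. The run therefore stops at a finite count $N=N(B)$, and $N\ge B\theta_N\to\infty$ as $B\to\infty$. For large $B$, let $N'$ be the count preceding $N$. The stopping condition and (2.8) give

$$
B\theta_N\le N<B\theta_{N'}+1,\qquad N'\ge N/2. \tag{B.1}
$$

Hence $N/B\to\theta$. The total cost of the run satisfies $N\bar c_N/B\to c_{\mathsf r}\theta<1$, so for large $B$ the budget covers all of its samples.

**Step 2: The algorithm follows the frozen run.** As $\min\{q,B\}\to\infty$, we have $\bar c_qN/B\to c_{\mathsf r}\theta<1$ and

$$
B\,\widehat{\mathcal L}_{S^*}(N;q)=\frac{\widehat k_q(S^*)}{N/B}+\frac{\widehat\gamma_q(S^*)}{1-\bar c_qN/B}
\ \longrightarrow\ \frac{k(S^*)}{\theta}+\frac{\gamma(S^*)}{1-c_{\mathsf r}\theta}=\lambda(S^*).
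$$

This limit is smaller than $\lambda(S)$ for every $S\ne S^*$. So there is a $q_0$, independent of $B$, such that for all large $B$ and all $q_0\le q\le N$, the point $z=N$ is admissible in (2.7) and

$$
\mathcal R_{S^*}\le\widehat{\mathcal L}_{S^*}(N;q)<\frac{\widehat\lambda_q(S)}{B}\le\mathcal R_S\qquad\text{for every }S\ne S^*. \tag{B.2}
$$

At these counts the algorithm selects $S^*$. At the finitely many counts $q<q_0$ the selection does not matter: for large $B$, every target $B\widehat\theta_q(S)$ exceeds $2q$, so the count is doubled.

Thus, for large $B$, the algorithm and the frozen run make the same move at every count that the frozen run visits. They start together, so $q(B)=N$. Since $N\ge q_0$, we also have $S(B)=S^*$. Finally, $q(B)/q^*_{S^*}=N/(B\theta)\to1$. ∎

### B.2. Proof of Corollary 3.7

Put $\epsilon_q=\sqrt{(\log\log q)/q}$. By the law of the iterated logarithm [7], the average of $q$ i.i.d. square-integrable variables differs from their mean by $O(\epsilon_q)$ a.s. Apply this to $Q_i$, $Q_iQ_j$, and $C_i$. Then (2.4)–(2.6) and Lemma 3.3 give $\theta_q-\theta=O(\epsilon_q)$.

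Both $N$ and $N'$ are of order $B$, so (B.1) gives $N-B\theta=O(\sqrt{B\log\log B})$. The claim follows because $q(B)=N$ for large $B$. ∎
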